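# Below Zero: Minimizing Interaction Loss in Probabilistic Graphs beyond the Sign Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mandaglio, Tagarelli and Gullo gave a randomized linear-time 5-approximation for Min-Interaction-loss-Clustering, valid when a constant $K$ of the input is nonnegative. We weaken this hypothesis and lower the ratio. We introduce the *deficit density* $\lambda$, which vanishes exactly when $K\ge0$, and give a deterministic $(2+\varepsilon)$-approximation with running time $2^{O(\lambda/\varepsilon^3)}n^{O(1/\varepsilon^5)}$ on $n$ vertices. This is polynomial for $\lambda=O(\log n)$, a class on which the best earlier ratio we know of is $O(\log n)$. Under the original hypothesis, we reduce the ratio from 5 to $1.3865+\varepsilon$ while keeping linear time. Finally, under the Unique Games Conjecture, no ratio below $4/3$ is possible for large constant $\lambda$, although such a ratio was recently announced for complete graphs, and hence for $\lambda=0$.

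**KEYWORDS:** interaction loss, correlation clustering, approximation algorithms, local search

## 1 INTRODUCTION

How strongly two users interact may depend on whether they are placed in the same group. Mandaglio, Tagarelli and Gullo [19] model this with two distributions of interaction strength per pair, and seek a clustering that minimizes the expected shortfall from an upper bound $M$ on the strengths. Their main result [19, Theorem 5] is an expected 5-approximation under the condition $K\ge0$. This condition says that the two expected strengths of a pair sum to at most $M$ on average. Their Theorem 6 gives ratio 2, but under a hypothesis that makes the single-cluster solution optimal.

**Applications.** The pairs that make $K$ negative are those that interact strongly wherever they are placed, such as close collaborators, or a coordinator and the other members of a team. In a dense network, one such pair can void the guarantee. We show that logarithmically many of them *per vertex* can be tolerated.

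**Contributions.**

- We give a deterministic $(2+\varepsilon)$-approximation that runs in polynomial time when $\lambda=O(\log n)$ (Theorem 1). This covers every instance with $K\ge-O(M\log^2n)$, every instance that meets this bound after deleting $O(\log n)$ vertices, and some instances with $K=-\Theta(Mn\log n)$.
- For $K\ge0$, we reduce the problem to unweighted correlation clustering with only a constant blow-up. Known algorithms then give ratio $1.485+\varepsilon$, or $1.3865+\varepsilon$ using the preprint [14], in time $O(|V|+|E|)$ (Theorem 2).
- We prove a conditional lower bound of $4/3$ for constant $\lambda$ (Theorem 3), and identify a barrier to going beyond $\lambda=O(\log n)$ (Proposition 2).

The algorithm of Theorem 1 is not linear-time. For $K\ge0$ and unrestricted polynomial time, we do not improve the ratio that follows from [3].

## 2 RELATED WORK

**Complete instances.** When $K\ge0$, the problem reduces to correlation clustering with probability constraints [19]. In quadratic time, pivoting approximates the latter within 5 [1], later improved to 3 [21]. Chawla et al. [8] reduce it to the unweighted case by a random blow-up of polynomial size. The unweighted ratio is $1.485+\varepsilon$ [4], also in sublinear time [5]. Recent preprints obtain $1.3865+\varepsilon$ [14] and, in polynomial time, $4/3-10^{-63}$ [3].

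**Incomplete and weighted instances.** General weights admit an $O(\log n)$-approximation [6, 11]. Constant ratios are known when all weights are comparable [16]. They are also known under the global bound of [20], which is our case $\lambda=0$ after rescaling. Zhou, Zhang and Guo [22] give a fixed-parameter 76057.3-approximation for graphs that become complete after deleting $t$ vertices, and ask for a better constant. Theorem 1 gives $2+\varepsilon$. Garvardt and Komusiewicz [15] study kernelization under degeneracy restrictions.

**Techniques.** Local search by cluster insertion, with its factor 2, is due to Cohen-Addad et al. [10]. Finding one cluster under vertex prices is the dual separation problem of the cluster LP [4], treated for complete graphs in [14]. We also borrow the isolation of high-degree vertices [9], exhaustive sampling [2], the separate treatment of low and high cost [17], and degeneracy orders for enumeration [12]. The new step is to solve the one-cluster problem when a sparse set of pairs has arbitrarily small weight.

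## 3 PROBLEM DEFINITION

The input is a graph $(V,E)$ with $n=|V|\ge2$ and two distributions $p^+_{uv},p^-_{uv}$ on $[0,M)$ for each edge. Non-edges have strength zero. For distinct $u,v$, put

$$a_{uv}=1-\mathbb E[p^+_{uv}]/M,\qquad b_{uv}=1-\mathbb E[p^-_{uv}]/M .$$

These numbers are given as rationals. By [19, Theorem 4], the expected loss is $M$ times the following cost.

**Problem 1 (Min-Interaction-loss-Clustering).** *Find a partition $\mathcal P$ of $V$ that minimizes*

$$\operatorname{cost}(\mathcal P)=\sum_{uv\text{ together}}a_{uv}+\sum_{uv\text{ apart}}b_{uv}.$$

We write OPT for the minimum. Theorem 1 only needs $a,b\ge0$ and $|a-b|\le1$, so it also applies to weighted correlation clustering with missing pairs.

For a function $f$ on pairs, $f(S)$ is its sum over the pairs inside $S$, and $f(\partial S)$ is its sum over the pairs leaving $S$. Also $f(v,S)=\sum_{u\in S}f_{uv}$, with $f_{vv}=0$. Define the *deficit* and the *surplus* of a pair by

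$$\delta_{uv}=(1-a_{uv}-b_{uv})_+,\qquad s_{uv}=(a_{uv}+b_{uv}-1)_+ .$$

The constant of [19] is $K=\frac M2\,(s(V)-\delta(V))$.

**Definition 1 (Deficit density).** *The deficit density is the least $\lambda\ge0$ such that*

$$\delta(S)\le s(V)+\lambda|S|\qquad\text{for all }S\subseteq V.$$

### 3.1 Relation with the sign condition

**Lemma 1.**

1. *$\lambda=0$ if and only if $K\ge0$.*
2. *If $K\ge-kM$ with $k\ge0$, then $\lambda\le\sqrt k$.*
3. *If deleting $t$ vertices leaves deficit density $\lambda'$, then $\lambda\le\lambda'+t$.*
4. *If the pairs with positive deficit form a $d$-degenerate graph, then $\lambda\le d$.*

*Proof.* Part 1 holds because $\delta(S)$ is largest at $S=V$. For part 2, $\delta(S)-s(V)\le\min\{2k,|S|^2/2\}\le\sqrt k\,|S|$. For part 3, the pairs meeting the deleted vertices add at most $t|S|$ to $\delta(S)$. For part 4, $\delta(S)\le d|S|$. □

### 3.2 Spending the surplus

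The next lemma extends the reweighting of [19].

**Lemma 2.** *In polynomial time one can compute $a',b',z\ge0$ such that*

$$a'_{uv}+b'_{uv}+z_{uv}=1,\qquad z(S)\le\lceil\lambda\rceil\,|S|\quad\text{for all }S,\tag{1}$$

*and $\operatorname{cost}=\operatorname{cost}'+\kappa$ for a constant $\kappa\ge0$, where $\operatorname{cost}'$ uses $a',b'$.*

*Proof.* Join a source to a node for each pair $uv$, with capacity $\delta_{uv}$. Join this node to $u$ and $v$ with infinite capacity, and join each vertex to a sink with capacity $L$. The minimum cut is $\min_S\{L|S|+\delta(V)-\delta(S)\}$. It is at least $\delta(V)-s(V)$ exactly when $L\ge\lambda$, so trying $L=0,1,\dots$ finds $\lceil\lambda\rceil$.

Let $z_{uv}$ be the flow through $uv$ in a maximum flow for this $L$. The flow through pairs inside $S$ exits through $S$, so $z(S)\le L|S|$.

Add $(\delta_{uv}-z_{uv}-s_{uv})/2$ to both $a_{uv}$ and $b_{uv}$. The new weights sum to $1-z_{uv}$. They decrease only when $s_{uv}>0$, and then equal $(1\pm(a_{uv}-b_{uv}))/2\ge0$. Finally, $\kappa=(s(V)-\delta(V)+z(V))/2\ge0$. □

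## 4 ALGORITHMS

### 4.1 Searching for one cluster

In this subsection we work with the weights of Lemma 2, drop the primes, and write $\lambda$ for $\lceil\lambda\rceil$. Fix a rational $\varepsilon\in(0,1/4]$ and set

$$\gamma=\varepsilon/160,\qquad m_0=320(\lambda+1)/\varepsilon^2,\qquad d(v)=b(v,V).$$

Let $c(S)=a(S)+b(\partial S)$. Given vertex prices $p_v$, with $p(S)=\sum_{v\in S}p_v$, we want a small value of

$$\Phi(S)=c(S)-p(S)=\sum_{v\in S}(d(v)-p_v)+\sum_{uv\subseteq S}(a_{uv}-2b_{uv}).\tag{2}$$

**Theoretical basis.** It suffices to compete with a restricted kind of set. Call a nonempty set $C$ *tame* if it is a singleton, or if every $v\in C$ satisfies

$$a(v,C)\le b(v,C)\qquad\text{and}\qquad d(v)\le|C|/\varepsilon .$$

**Lemma 3.** *Some partition $\mathcal P^\circ$ into tame sets costs at most $\mathrm{OPT}/(1-2\varepsilon)$.*

*Proof.* Start from an optimum. While a vertex $v$ of a non-singleton cluster $C$ violates one of the inequalities, isolate it. The cost changes by $b(v,C)-a(v,C)$. This is negative if the first inequality fails, and at most $|C|<\varepsilon d(v)$ if the second fails. The values $d(v)$ of the final singletons sum to at most $2\operatorname{cost}(\mathcal P^\circ)$. Hence $\operatorname{cost}(\mathcal P^\circ)\le\mathrm{OPT}+2\varepsilon\operatorname{cost}(\mathcal P^\circ)$. □

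**Lemma 4.** *Let $|C|=m$, and let $w:C\times V\to[0,1]$ satisfy $\sum_vw(u,v)\le L$ for all $u\in C$. Write $w(C,v)=\sum_{u\in C}w(u,v)$. For every $t\ge1$ there are $u_1,\dots,u_t\in C$ such that $\rho_v=\frac mt\sum_jw(u_j,v)$ satisfies*

$$\sum_v(\rho_v-w(C,v))^2\le m^2L/t .$$

*Proof.* For independent uniform $u_j$, the variable $\rho_v$ has mean $w(C,v)$ and variance at most $(m/t)\,w(C,v)$. Sum over $v$. □

**Small clusters.** These can be listed explicitly.

**Lemma 5.** *A family containing every tame set of size at most $m_0$ can be listed in time $2^{O((\lambda+1)/\varepsilon^3)}n^{O(1)}$.*

*Proof.* List all singletons. Now let $C$ be tame, with $2\le m=|C|\le m_0$. Then $C\subseteq V'=\{v:d(v)\le m_0/\varepsilon\}$.

Order $V$ by repeatedly removing a vertex of minimum $z$-degree. By (1), each vertex has $z$-weight at most $2\lambda$ to later vertices. Put

$$w(u,v)=b_{uv}+z_{uv}\mathbf 1[u<v],\qquad D=\lceil m_0/\varepsilon+2\lambda\rceil .$$

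Then $m\le D$, and $\sum_vw(u,v)\le D$ for $u\in V'$. Draw an arc $u\to v$ within $V'$ when $w(u,v)\ge1/(4D)$. Out-degrees are at most $4D^2$.

*Step 1: some vertex reaches all of $C$ within six arcs.* For $v\in C$ let

$$Y_v=\{v\}\cup\{u\in C:b_{uv}\ge1/(4D)\}.$$

There are arcs in both directions between $v$ and each other member of $Y_v$. Moreover,

$$b(v,C\setminus Y_v)\le\tfrac14,\qquad a(v,C)\le b(v,C)\le|Y_v|-\tfrac34 .$$

Choose a maximal $I\subseteq C$ whose sets $Y_v$ are pairwise disjoint. For distinct $v,v'\in I$ with $|Y_v|\le|Y_{v'}|$,

$$z(v,Y_{v'})=|Y_{v'}|-a(v,Y_{v'})-b(v,Y_{v'})\ge\tfrac12 .$$

So some $u\in Y_{v'}$ has $z_{uv}\ge1/(2D)$, which gives an arc between $u$ and $v$ in one direction. Thus one of $v,v'$ reaches the other within two arcs.

In a tournament, a vertex of maximum out-degree reaches all others within two steps. Hence some vertex of $I$ reaches all of $I$ within four arcs. By maximality, every $Y_x$ with $x\in C$ meets some $Y_v$ with $v\in I$, so two more arcs reach $x$.

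By trying $n$ starting vertices, we may therefore assume that we know a set $U$ with $C\subseteq U\subseteq V'$ and $|U|\le(4D^2+1)^6$.

*Step 2: enumeration inside $U$.* Write $C=\{v_1<\dots<v_m\}$. Summing $a+b+z=1$ over the pairs $v_jv_i$ with $j<i$ gives

$$i-1\le a(v_i,C)+b(v_i,C)+\sum_{j<i}z_{v_jv_i}\le2\,w(C,v_i).$$

Apply Lemma 4 with $L=D$ and $t=\lceil D^{3/4}\rceil$. The total squared error is at most $D^3/t\le t^3$, so at most $t$ vertices have error above $t$. Call $v_i$ *exceptional* if it is one of these or if $i\le4t+1$. Every other $v_i$ has $\rho_{v_i}\ge(i-1)/2-t\ge i/4$.

Enumerate $m$, the sample, and the exceptional vertices. There are at most $D(|U|+1)^{6t+1}=2^{O(D)}$ choices, and each has $\sum_v\rho_v\le D^2$.

For each power of two $k\le D$, the non-exceptional $v_i$ with $k\le i<2k$ form a set of at most $k$ elements of $\{v:\rho_v\ge k/4\}$. The latter set has at most $4D^2/k$ elements, so there are at most $(4eD^2/k^2)^k$ choices. Over powers of two,

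$$\sum_{k\le D}k\ln(4eD^2/k^2)=O(D).$$

Altogether we list $n\,2^{O(D)}$ sets, and $C$ is among them. □

**Large clusters of low cost.** Here we locate $C$ so accurately that the quadratic part of (2) hardly matters.

**Lemma 6.** *Given $p$, in time $2^{O(\lambda)}n^{O(1)}$ one can list a family with the following property. For every $C$ with $m=|C|>m_0$ and $c(C)\le\gamma m^2$, some listed $S$ has $\Phi(S)\le\Phi(C)+\varepsilon c(C)$.*

*Proof.* For $u\in C$ let $N_u=\{u\}\cup\{v:b_{uv}\ge1/2\}$. Then

$$|N_u\triangle C|\le2\big(a(u,C)+z(u,C)+b(u,V\setminus C)\big).$$

The average over $u\in C$ is at most $4c(C)/m+4\lambda\le m/20$. By enumerating $m$ and $u$, we obtain a set $N$ with $|N\triangle C|\le m/20$.

Let $X=\{v:z(v,N)\ge m/10\}$. By (1),

$$|X|\,m/10\le2z(X\cup N)\le2\lambda|X|+2.1\lambda m .$$

Since $2\lambda\le m/20$, this gives $|X|\le42\lambda$. Discard the guesses that violate this bound, and enumerate $X\cap C$. Define

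$$S_0=(X\cap C)\cup\{v\notin X:b(v,N)\ge m/2\}.$$

If $v\in S_0\setminus C$, then $b(v,C)\ge m/2-m/20\ge m/4$. If $v\in C\setminus S_0$, then $a(v,N)\ge|N|-1-m/2-m/10$, so $a(v,C)\ge0.3m-1\ge m/4$. Hence $f=|S_0\triangle C|$ satisfies $fm/4\le2c(C)$, that is, $f\le8c(C)/m$.

Put $g_v=\Phi(S_0\triangle\{v\})-\Phi(S_0)$. The quadratic coefficients in (2) have absolute value at most 2. So for every $F\subseteq V$,

$$\Big|\Phi(S_0\triangle F)-\Phi(S_0)-\sum_{v\in F}g_v\Big|\le|F|^2 .$$

Enumerate $f$, let $F$ consist of the $f$ vertices with smallest $g_v$, and list $S=S_0\triangle F$. Comparing $F$ with $S_0\triangle C$ gives

$$\Phi(S)-\Phi(C)\le2f^2\le128\gamma\,c(C)\le\varepsilon c(C).\qquad\square$$

**Large clusters of high cost.** Here an additive error of $\varepsilon\gamma m^2$ is enough.

**Lemma 7.** *Given $p$, in time $n^{O(1/\varepsilon^5)}$ one can list a family with the following property. For every tame $C$ with $m=|C|>m_0$ and $c(C)>\gamma m^2$, some listed $S$ has $\Phi(S)\le\Phi(C)+\varepsilon c(C)$.*

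*Proof.* Let $B=(b_{uv})$, $\theta=\varepsilon\gamma m/8$ and $t=\lceil64/(\varepsilon^3\gamma^2)\rceil$. Apply Lemma 4 with $w=b$ and $L=m/\varepsilon$. By enumerating $m$ and the sample, we obtain $\rho$ with $\|\rho-B\mathbf 1_C\|_2^2\le m\theta^2$.

Let $\mathcal X=\{x\in[0,1]^V:\sum_vx_v=m\}$ and $H(y)=\theta m+\sum_v(y_v-\theta)_+$. For $x\in\mathcal X$ and every vector $y$,

$$x\cdot y\le H(y)\le\theta m+\|y\|_2^2/(4\theta).\tag{3}$$

By linear programming, minimize over $\mathcal X$ the convex function

$$\Psi(x)=(d-p)\cdot x+\tfrac12m^2-\tfrac32\,\rho\cdot x+\tfrac32H(\rho-Bx).$$

Extend (2) multilinearly to $[0,1]^V$. Since $a-2b=1-z-3b$ and $z\ge0$, every $x\in\mathcal X$ satisfies

$$\Phi(x)\le(d-p)\cdot x+\tfrac12m^2-\tfrac32\,x\cdot Bx\le\Psi(x).$$

On the other hand, applying (3) to $\pm(\rho-B\mathbf 1_C)$ gives

$$\begin{aligned}\Psi(\mathbf 1_C)-\Phi(C)&=\tfrac m2+z(C)+\tfrac32\mathbf 1_C\cdot(B\mathbf 1_C-\rho)+\tfrac32H(\rho-B\mathbf 1_C)\\&\le(\lambda+1)m+4\theta m\;\le\;\varepsilon\gamma m^2 .\end{aligned}$$

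Round the minimizer one coordinate at a time without increasing the multilinear function $\Phi$, and list the resulting set. Its size need not be $m$. □

### 4.2 An approximation algorithm

**The LS-MIL algorithm.** Let $\mathcal P\oplus S$ be the partition obtained by removing the vertices of $S$ from their clusters and making $S$ a new cluster. Let $Q$ be a common denominator of the original weights.

**Algorithm 1** LS-MIL

1. Reweight the instance by Lemma 2, and let $\mathcal P$ consist of singletons.
2. Repeat $\lceil n\ln(n^2Q/\varepsilon)\rceil$ times:
   - Let $p_v$ be half the cost that $\mathcal P$ pays on the pairs containing $v$.
   - Among $\emptyset$ and the sets listed by Lemmas 5–7, choose $S$ with minimum $\Phi(S)$.
   - Replace $\mathcal P$ by $\mathcal P\oplus S$.
3. Return $\mathcal P$.

The number of rounds is polynomial in the input length, so Lemmas 2 and 5–7 give the running time.

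**Proposition 1.** *LS-MIL takes time $2^{O(\lambda/\varepsilon^3)}n^{O(1/\varepsilon^5)}$, times a polynomial in the input length.*

**Approximation guarantees.**

**Theorem 1.** *On every instance, LS-MIL with parameter $\varepsilon/13$ is a deterministic $(2+\varepsilon)$-approximation for Problem 1. For fixed $\varepsilon\in(0,1]$, it runs in polynomial time when $\lambda=O(\log n)$, and in particular when $K\ge-O(M\log^2n)$.*

*Proof.* We show that parameter $\varepsilon$ gives ratio $2+13\varepsilon$. First consider the reweighted instance.

The prices satisfy $p(V)=\operatorname{cost}(\mathcal P)$. On the pairs meeting $S$, the partition $\mathcal P$ pays at least $p(S)$, while $\mathcal P\oplus S$ pays $c(S)$. No other pair changes. Therefore

$$\operatorname{cost}(\mathcal P\oplus S)\le\operatorname{cost}(\mathcal P)+\Phi(S).\tag{4}$$

Since $\Phi(\emptyset)=0$, the cost never increases.

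Let $T=(1+\varepsilon)\sum_{C\in\mathcal P^\circ}c(C)$. Each pair is counted at most twice in this sum, so Lemma 3 gives

$$T\le\frac{2(1+\varepsilon)}{1-2\varepsilon}\,\mathrm{OPT}\le(2+12\varepsilon)\,\mathrm{OPT}.$$

By Lemmas 5–7, the chosen set satisfies $\Phi(S)\le(1+\varepsilon)c(C)-p(C)$ for every $C\in\mathcal P^\circ$. There are at most $n$ such bounds, and they sum to $T-\operatorname{cost}(\mathcal P)$. So if $\operatorname{cost}(\mathcal P)>T$, then $\Phi(S)\le-(\operatorname{cost}(\mathcal P)-T)/n$.

By (4), each round multiplies $(\operatorname{cost}(\mathcal P)-T)_+$ by at most $1-1/n$. This quantity starts below $n^2$, so it ends below $\varepsilon/Q$.

Adding back $\kappa\ge0$, the original instance satisfies

$$\operatorname{cost}(\mathcal P)\le(2+12\varepsilon)\,\mathrm{OPT}+\varepsilon/Q .$$

Its costs are multiples of $1/Q$. If $\mathrm{OPT}>0$, the last term is at most $\varepsilon\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, the output has cost zero. The time bounds follow from Proposition 1 and Lemma 1. □

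Encoding a missing pair by $a=b=0$ and using Lemma 1, we obtain the following improvement of [22].

**Corollary 1.** *Correlation clustering on a signed graph whose missing pairs form a $t$-degenerate graph has a $(2+\varepsilon)$-approximation in time $2^{O(t/\varepsilon^3)}n^{O(1/\varepsilon^5)}$. This includes graphs that become complete after deleting $t$ vertices.*

### 4.3 Linear time under the original condition

We now replace the polynomial blow-up of [8] by a deterministic one of constant size. In this subsection, arithmetic operations have unit cost.

**Theorem 2.** *Suppose that unweighted correlation clustering on complete graphs has an $\alpha$-approximation running in time $O(n^2)$. Then for every fixed $\varepsilon>0$, Problem 1 with $K\ge0$ has an $(\alpha+\varepsilon)$-approximation running in time $O(|V|+|E|)$. Guarantees in expectation or with a given probability are preserved.*

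*Proof.* It suffices to obtain ratio $(1+O(\varepsilon))\alpha$ for $\varepsilon\le1/4$. Every partition costs at most $\mathrm{OPT}+|E|$, and $\mathrm{OPT}\ge\binom n2-|E|$. So any partition will do when $|E|\le\frac\varepsilon2\binom n2$. Otherwise $n^2=O(|E|/\varepsilon)$. By Lemma 2, where now $z=0$ and no flow is needed, we may assume $a+b=1$.

*Rounding.* For each pair with $\mu=\min(a,b)<\varepsilon$, round the smaller weight to 0 and the larger to 1. The old cost of this pair is $\mu$ plus $1-2\mu$ times its new cost. Thus the new objective $g$ satisfies

$$(1-2\varepsilon)g\le\operatorname{cost}-\kappa'\le g\tag{5}$$

for a constant $\kappa'\ge0$.

*Blow-up.* Fix a prime $r\ge36/\varepsilon^4$. Replace each vertex by a positive clique of $h=r^2$ copies, indexed by $\mathbb F_r^2$. For a pair $uv$ with rounded weight $b$, choose $Z\subseteq\mathbb F_r$ of size $\lfloor br\rfloor$. Join copy $(x_1,x_2)$ of $u$ positively to copy $(y_1,y_2)$ of $v$ when $x_1y_1+x_2+y_2\in Z$, and negatively otherwise.

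Let $A$ be the 0/1 matrix of positive pairs in this block, and let $J$ be the all-ones matrix. Expand $\mathbf 1_Z$ in additive characters. Each nontrivial character contributes a matrix of norm $r^{3/2}$, with a coefficient of modulus at most 1. These matrices have mutually orthogonal row spaces and column spaces. Hence $\|A-bJ\|\le r^{3/2}+h/r\le2h/\sqrt r$.

*Decoding.* Given a clustering of the copies, cluster $V$ by choosing one uniform copy of each vertex independently. Suppose that cluster $i$ holds $k_i$ copies of $u$ and $l_i$ copies of $v$. The number of disagreements in the block differs from $h^2\,\mathbb E[g_{uv}]$ by at most

$$\|A-bJ\|\Big(h+2\sum_i\sqrt{k_il_i}\Big)\le6h^2/\sqrt r\le\varepsilon^2h^2 .$$

The difference is zero when $b\in\{0,1\}$, and all other pairs have $g_{uv}\ge\varepsilon$. So the relative error in each block is at most $\varepsilon$.

It follows that the blown-up optimum is at most $(1+\varepsilon)h^2\min g$. Also, a clustering with $W$ disagreements decodes to one with $\mathbb E[g]\le W/((1-\varepsilon)h^2)$. Conditional expectations make the decoding deterministic in time $O(n^2h^2)$. By (5), the ratio grows by a factor of at most $(1+\varepsilon)/((1-\varepsilon)(1-2\varepsilon))$. □

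For fixed $\varepsilon$, Cao et al. [5] give a randomized $(1.485+\varepsilon)$-approximation for the unweighted problem in time $\tilde O(n)$, given degree, neighbor and pair queries. With the rounding of [14, Theorem 7.1], the ratio is $1.3865+\varepsilon$. By Theorem 2, these ratios replace the 5 of [19], under the same hypothesis and within the same asymptotic time.

## 5 LIMITS OF APPROXIMATION

The reductions below use zero weights, whereas interaction graphs have $a,b>0$. To remove zeros, replace each weight $y\in[0,1]$ by $\xi+(1-\xi)y$ for an exponentially small $\xi$. This does not increase $\lambda$ and changes costs negligibly. The resulting weights are realized by deterministic strengths on a complete graph with $M=1$.

The ratio below $4/3$ that [3] yields for $\lambda=0$ cannot be kept on our larger class.

**Theorem 3.** (cf. *Appendix A*) *Assume the Unique Games Conjecture. For every $\varepsilon>0$ there is a constant $\lambda_0$ such that Problem 1 is NP-hard to approximate within $4/3-\varepsilon$ on instances with $\lambda\le\lambda_0$.*

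Extending the range of $\lambda$ would have consequences for arbitrary weights.

**Proposition 2.** *Let $f$ be efficiently computable, and suppose that instances with $\lambda\le f(n)$ have a polynomial-time $\alpha$-approximation, for a constant $\alpha$. Then general weighted correlation clustering on $\nu$ vertices has an $(\alpha+o(1))$-approximation. Up to polynomial factors, its running time is $2^{o(\nu)}$ if $f=\omega(\log n)$, and $2^{O(\nu^{1/k})}$ if $f=\log^kn$.*

*Proof.* Instances of optimum zero are solved by taking connected components. Otherwise, scale the weights into $[0,1]$. Add vertices, with $a=1$ and $b=0$ on all new pairs, until $f(n)\ge\nu$. The optimum is unchanged and $\lambda\le\nu$. Run the algorithm and delete the added vertices. □

Under the Unique Games Conjecture, every constant ratio is NP-hard for general weights [7, 11]. If the Exponential Time Hypothesis also holds, no fixed ratio can therefore extend beyond polylogarithmic $\lambda$.

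## 6 CONCLUSIONS

The condition $K\ge0$ is the zero level of a parameter that may grow to $O(\log n)$ while a deterministic $(2+\varepsilon)$-approximation remains available in polynomial time. At level zero, linear time suffices for a ratio below 1.39. Two questions remain open: where the best ratio for bounded $\lambda$ lies between $4/3$ and 2, and whether Theorem 1 can be achieved in near-linear time.

## A PROOF OF THEOREM 3

We combine the line-graph gap example of [4] with the hypercube test of [7]. Notation is local to this appendix.

**Ingredients.** A unique game is a bipartite multigraph with a permutation $\pi_e$ of $[R]$ on each edge $e=(u,w)$. A labeling $L$ satisfies $e$ if $\pi_e(L(u))=L(w)$. The conjecture [18] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

We may assume that degrees are bounded by a constant $\Delta$. To see this, replace each left vertex of degree $d$ by $d$ copies. Give copy $k$ the edges indexed by the neighbors of $k$ in a constant-degree regular expander on $[d]$. The value does not decrease, and it increases by at most $\beta\sqrt R$, where $\beta$ is the normalized second singular value of the expander. Then do the same on the right.

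Friedgut's theorem [13] states that a Boolean function on $\{\pm1\}^R$ with total influence at most $I$ is $\gamma$-close to a Boolean function of $2^{O(I/\gamma)}$ coordinates. Fix a small rational $\gamma>0$, and let $J$ be this bound for $I=\gamma^{-2}$. Take $\eta=\gamma/J^2$ and $N=\lceil1/\gamma\rceil$.

**Construction.** A *side* at a right vertex $w$ is a pair $(e,i)$ with $e=(u,w)$ and $i\in[N]$. Its *token* is $(u,i)$.

The vertices to be clustered are the triples $q=(s_+,s_-,x)$, where $s_+,s_-$ are sides at the same $w$ and $x\in\{\pm1\}^R$. To draw a random vertex, choose $w$ proportionally to its degree, and then choose the three entries uniformly and independently.

A vertex has two *ends* $\sigma=\pm1$. If $s_\sigma=(e,i)$, end $\sigma$ has the token $t_\sigma$ of $s_\sigma$ and the *view* $y_\sigma=(\sigma x_{\pi_e(j)})_{j\in[R]}$. For a random vertex and a random end, the view is uniform and independent of $(s_+,s_-,\sigma)$.

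There are two kinds of positive edges.

- *Links*, of total weight 1. Draw the token and view $(t,y)$ of a random end. Then draw two ends independently, conditioned on this token and view, and join their vertices.
- *Cube edges*, of total weight $\gamma R$. Join a random vertex to the vertex obtained by flipping a random coordinate of $x$.

Loops are never cut. Pairs without a common token are *forbidden*, and get $a=1$, $b=0$. Every other pair gets $a=0$, and $b$ equal to its positive weight divided by $1+\gamma R$. The latter pairs form a graph of degree at most $4\Delta^2N2^R$, so $\lambda$ is bounded by Lemma 1. Below, costs are multiplied by $1+\gamma R$.

**Completeness.** Let $L$ have value at least $1-\eta$. Form one cluster per token, and assign $q$ to the token of its end $\sigma=x_{L(w)}$. No forbidden pair is joined, and the cube edges cost at most $\gamma$. A link at $t=(u,i)$ is uncut if the game edges of its two ends are satisfied and $y_{L(u)}=1$. The total cost is at most $1/2+2\eta+\gamma$.

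**Soundness.** Suppose that the game has value at most $\eta$, and consider a clustering of cost below 1. It joins no forbidden pair, so the token sets in each cluster pairwise intersect. Either they share a token, which we fix as the *center* of the cluster, or they are the three pairs of a triangle.

Let $A(q,\sigma)=1$ if the tokens of $q$ are distinct and $t_\sigma$ is the center of its cluster. Otherwise let $A(q,\sigma)=0$. Put $p(t,y)=\mathbb E[A\mid t,y]$.

The three tokens involved in a link are distinct except with probability at most $3/N$. If they are distinct and the link lies in a cluster with a center, then $A=1$ at both of its ends. If it lies in a triangle cluster, its first vertex determines the third token, and this token is drawn with probability at most $1/N$. Hence

$$\Pr[\text{a link is uncut}]\le\mathbb E[p^2]+4\gamma.\tag{6}$$

For $\theta$ uniform in $[0,1]$, let $f_{t,\theta}(y)=\mathbf 1[p(t,y)\le\theta]$ and $F(\theta)=\Pr[p\le\theta]$. A cube edge along which $A$ changes is cut. So the average total influence of $f_{t,\theta}$ is

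$$\sum_j\mathbb E\,|p(t,y)-p(t,y^{\oplus j})|\le R\Pr[\text{a cube edge is cut}]\le1/\gamma .$$

By Markov's inequality and Friedgut's theorem, the functions $f_{t,\theta}$ can be replaced by Boolean functions of coordinate sets $J_{t,\theta}$ of size at most $J$, with average error at most $2\gamma$.

For a random vertex and a random $\theta$, let $\zeta$ be the probability that the images of $J_{t_+,\theta}$ and $J_{t_-,\theta}$ under the two edge permutations intersect. Consider the following random labeling. Draw $\theta$. Label each $u$ by a random element of $J_{(u,i),\theta}$ for a random $i$. Label each $w$ by a random element of the image set of a random side. Use arbitrary labels when these sets are empty. The expected value is at least $\zeta/J^2$, so $\zeta\le\eta J^2=\gamma$.

Functions with disjoint images are independent over $x$. Replacing both functions, factorizing, and restoring their means loses at most $4\gamma+\gamma+4\gamma$. Given $w$, the two tokens are independent and identically distributed. Jensen's inequality therefore yields

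$$\mathbb E\,[f_{t_+,\theta}(y_+)f_{t_-,\theta}(y_-)]\ge\int_0^1F^2\,d\theta-9\gamma .$$

Write $p_\sigma=p(t_\sigma,y_\sigma)$. Since $A(q,+)+A(q,-)\le1$,

$$2\,\mathbb E[p^2]=\mathbb E\sum_\sigma A(q,\sigma)p_\sigma\le\mathbb E\max(p_+,p_-)\le\int_0^1(1-F^2)\,d\theta+9\gamma .$$

Subtracting the identity $\mathbb E[p^2]=\int_0^12\theta(1-F)\,d\theta$ gives

$$\mathbb E[p^2]\le\int_0^1\big((1-\theta)^2-(F-\theta)^2\big)\,d\theta+9\gamma\le\tfrac13+9\gamma .$$

By (6), every clustering costs at least $2/3-13\gamma$. The ratio between the two cases tends to $4/3$ as $\gamma\to0$. □
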